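# Adapted Sequential Data Generation in a Single Reverse Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that denoises a whole time series at once lets early values depend on the noise of later ones. The sequential sampler AD-Seq removes this dependence, but it runs $H$ reverse diffusions in succession for a series of length $H$. We ask whether a *single* reverse diffusion with a causally masked drift can generate the exact law, and at what cost. The cost is the energy of the drift. Its excess over the relative entropy of the target measures how far the drift must depart from the true score.

We construct such a sampler for every law whose Knothe–Rosenblatt map is bi-Lipschitz. Its energy is bounded by the Dirichlet energy of that map, with a constant independent of $H$, and the bound is tight near the Gaussian up to an absolute factor. Some regularity is necessary: a two-step law with a continuous density within a factor of two of the Gaussian can have infinite cost. If consecutive diffusions instead start a fraction $\ell$ of a run apart, no smoothness is needed, and the worst-case cost is exactly $1/\ell$ times the relative entropy. For Gaussian processes we compute the optimal cost and prove a sharp spectral bound given by the dilogarithm.

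## 1 Introduction

A simulator for sequential decisions should produce each value without using the randomness that drives later values. Cao, Chen, Han and Xu [1] observed that a vanilla diffusion model violates this requirement, because the joint score couples all timestamps. Their sampler AD-Seq restores adaptiveness by completing one conditional reverse diffusion before it starts the next. Its scores are trained in parallel, but sampling takes $H$ successive runs.

Adaptiveness does not obviously require this waiting. All $H$ diffusions could run on one clock, with the drift of timestamp $h$ reading only the noisy trajectories of timestamps $1,\dots,h$. The difficulty is that timestamp $h$ must then reach a conditional law given a history that is revealed only at the last instant. This leads to the following question.

> *Can one reverse diffusion be both exact and adapted, and how far must its drift be from the true score?*

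We measure a sampler by the energy of its drift. With exact scores, the vanilla sampler and AD-Seq both have energy $D(\mu)$, the relative entropy of the target $\mu$ with respect to the standard Gaussian. We write $\mathcal E_\ell(\mu)$ for the least energy of an exact adapted sampler whose diffusions start $\ell$ apart. AD-Seq has $\ell=1$, and the question concerns $\ell=0$.

**Our work and contributions.** There are three groups of results.

**(i) An exact adapted sampler that uses one diffusion.** Suppose $\mu$ is the law of $T(Z)$, where $Z$ is standard Gaussian and $T$ is triangular and $\kappa$-bi-Lipschitz. Algorithm 1 generates $\mu$ exactly, and Theorem 4.3 gives
$$
\mathcal E_0(\mu)\le \tfrac12|\mathbb E\,T(Z)|^2+150\,\kappa^{10}\;\mathbb E\|\nabla T(Z)-I\|_F^2 .
$$
The constant does not depend on the horizon. Contractive nonlinear autoregressions therefore have bounded cost per timestamp. Theorem 4.5 gives a matching lower bound near the Gaussian.

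**(ii) The limits of overlapping the diffusions.** For $\ell>0$, the supremum of $\mathcal E_\ell(\mu)/D(\mu)$ is exactly $1/\ell$ (Theorem 4.6). At $\ell=0$, the energy equals $D(\mu)$ only for independent timestamps (Proposition 2.3). It can be infinite for a continuous density comparable to the Gaussian, and it is finite under the Hölder and tail assumptions of [1] (Theorem 4.7).

**(iii) The exact cost for Gaussian processes.** Theorem 5.1 computes $\mathcal E_0(\mathcal N(0,\Sigma))$ over all samplers, linear or not. Theorem 5.2 gives the best horizon-free bound in terms of the eigenvalues of $\Sigma$. For a first-order moving average, the cost is linear in $H$ when the coefficient has modulus below one and quadratic when it has modulus above one (Proposition 5.3).

These results concern exact continuous-time samplers for a known law. We do not study the estimation or discretization of the drift.

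**Related literature.** Overlapping denoising schedules are used in Diffusion Forcing [2] and rolling diffusion [3]. Self-Aligned Forcing [4] denoises blocks at a common noise level under a causal mask, which is the information pattern of $\ell=0$. Zhang et al. [5] analyze, to first order and in a linear-Gaussian model, the error caused when a fixed denoiser reads an unfinished history. We instead require the exact law and optimize over all drifts.

Without the adaptiveness constraint, the least-energy sampler is the Föllmer process [6, 7]. A sequential version for time series appears in [8]. The closest formulation to ours is the causal Schrödinger bridge of Wu and Li [9], who impose the same kind of constraint along a directed acyclic graph. They state that the optimizer can be found node by node. Section 5.1 shows that this fails in our setting, even for two Gaussian timestamps.

In control theory, the constraint is a partially nested information structure [10]. The column-by-column minimization in Theorem 5.1 is a standard device for quadratic costs [11]. Quadratic constraints under such structures are treated in [12], and centralized covariance steering in [13]. To our knowledge, the horizon-free construction for non-Gaussian laws, the impossibility result and the sharp costs above are new. Other borrowed tools are credited where they are used.

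**Notations.** Let $\gamma=\mathcal N(0,I)$ on $\mathbb R^H$, $Z\sim\gamma$, and $D(\mu)=\mathrm{KL}(\mu\|\gamma)$. Superscripts index timestamps, with $x^{[1:h]}=(x^1,\dots,x^h)$ and $x^{[1:h)}=x^{[1:h-1]}$. A map is *triangular* if its $h$-th component depends only on $x^{[1:h]}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The lower triangular Cholesky factor is $\mathrm{chol}(\cdot)$. Throughout, $B$ is a standard Brownian motion in $\mathbb R^H$ on $[0,1]$, with law $\mathbb W$.

## 2 Problem Setup

Let $\mu$ be the law of a real time series of length $H$. All targets in this paper satisfy the following condition.

**Assumption 2.1.** $D(\mu)<\infty$, and $\int e^{a|x|}\,d\mu<\infty$ for every $a>0$.

**Preliminaries on diffusion models.** Let $f=d\mu/d\gamma$ and $\psi(t,x)=\log\mathbb E f(x+\sqrt{1-t}\,Z)$. The function $\psi$ is smooth on $[0,1)\times\mathbb R^H$ and solves $\partial_t\psi+\frac12\Delta\psi+\frac12|\nabla\psi|^2=0$. With $b=\nabla\psi$, the Föllmer process is the strong solution of
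$$
dX^\star_t=b(t,X^\star_t)\,dt+dB_t,\qquad X_0^\star=0. \tag{1}
$$
This is the vanilla reverse diffusion on a different clock; see, for example, [14]. Indeed, $(e^{r/2}X^\star_{e^{-r}})_{r\ge0}$ is the Ornstein–Uhlenbeck process started from $\mu$. Its score at $r=-\log t$ is $-y+\sqrt t\,b(t,\sqrt t\,y)$. We use two classical facts [6, 7].

* **(F1)** The path law of $X^\star$ is $Q^\star=f(x_1)\,\mathbb W(dx)$. In particular $X^\star_1\sim\mu$. Moreover, $\frac12\mathbb E\int_0^1|b(t,X_t^\star)|^2dt=D(\mu)$.
* **(F2)** If $u$ is progressively measurable in a filtration for which $B$ is a Brownian motion, then the law $Q$ of $B+\int_0^\cdot u_t\,dt$ satisfies $\mathrm{KL}(Q\|\mathbb W)\le\frac12\mathbb E\int_0^1|u_t|^2dt$.

**Adapted samplers with a lag.** Each timestamp is denoised on a local clock $t\in[0,1]$, and timestamp $h$ starts at global time $(h-1)\ell$. We allow a shared random seed $U$, independent of $B$. Our lower bounds hold with the seed, and Algorithm 1 does not use it.

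**Definition 2.2.** For $\ell\in[0,1]$, let
$$
\mathcal F^h_t=\sigma\big(U,\;B^j_s:\ j\le h,\ s\le\min\{1,\,t+(h-j)\ell\}\big),
$$
augmented by null sets. A *lag-$\ell$ sampler* is a process $X_t=B_t+\int_0^tu_s\,ds$ in which each $u^h$ is progressively measurable for $(\mathcal F_t^h)_t$. Its energy is $\mathcal E(u)=\frac12\mathbb E\int_0^1|u_t|^2dt$. We let $\mathcal E_\ell(\mu)$ be the infimum of $\mathcal E(u)$ over lag-$\ell$ samplers with $X_1\sim\mu$.

Such a sampler finishes at global time $1+(H-1)\ell$, and its output $X_1^h$ never uses $B^{h+1},\dots,B^H$. AD-Seq with exact scores and exact initialization has lag $1$. Its energy is $D(\mu)$, by (F1) and the chain rule. Conversely, concatenating $B^1,\dots,B^H$ and applying (F2) shows that no lag-$1$ sampler does better. Hence
$$
D(\mu)=\mathcal E_1(\mu)\le\mathcal E_\ell(\mu)\le\mathcal E_0(\mu).
$$

**Proposition 2.3 (Excess energy is score error).** *Every lag-$0$ sampler with finite energy and $X_1\sim\mu$ satisfies*
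$$
\mathcal E(u)-D(\mu)=\frac12\,\mathbb E\int_0^1|u_t-b(t,X_t)|^2dt. \tag{2}
$$
*Moreover, $\mathcal E_0(\mu)=D(\mu)$ if and only if $\mu$ is a product measure.*

On the Ornstein–Uhlenbeck clock, the integral in (2) is the squared score error along the sampler's own path. Thus $2(\mathcal E_0-D)$ is the least score error of a causally masked model that outputs the correct law.

*Proof.* Let $Q$ be the law of $X$. By (F1) and (F2), both $\mathrm{KL}(Q\|\mathbb W)$ and $\mathrm{KL}(Q\|Q^\star)=\mathrm{KL}(Q\|\mathbb W)-D(\mu)$ are finite. Write $\psi_t=\psi(t,x_t)$ on path space. Then $e^{\psi_t}$ is a $\mathbb W$-martingale from $1$ to $f(x_1)$, and $e^{-\psi_t}$ is a $Q^\star$-supermartingale. So $\sup_t\psi_t$ has an exponential tail under $\mathbb W$, and $\sup_t(-\psi_t)$ has one under $Q^\star$. The Donsker–Varadhan inequality gives $\sup_t|\psi_t|\in L^1(Q)$. By Itô's formula,
$$
d\psi(t,X_t)=b\cdot dB_t+\tfrac12\big(|u_t|^2-|u_t-b|^2\big)dt .
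$$
Localizing, taking expectations and passing to the limit yields (2).

If $\mu$ is a product, then (1) has lag $0$. Conversely, suppose that exact lag-$0$ samplers $X^{(n)}$ have energies tending to $D(\mu)$. Since $b$ is locally Lipschitz, (2) and Gronwall's inequality give $X^{(n)}\to X^\star$ in probability, locally uniformly on $[0,1)$.

For $j<k$, the path $X^{(n),j}-B^j$ is independent of $B^k$. The same holds for its limit, and hence for the derivative $b^j(t,X_t^\star)$ of that limit. The covariation of this process with $B^k$, namely $\int\partial_kb^j(t,X_t^\star)\,dt$, therefore vanishes. For $0<t<1$, $X^\star_t$ has the positive density $e^{\psi(t,\cdot)}$ with respect to $\mathcal N(0,tI)$. Thus $\partial_j\partial_k\psi\equiv0$, and $X_t^\star$ has independent coordinates. Let $t\to1$. ∎

For $\ell=0$, write $\mathcal F_t=\mathcal F_t^H$. The next lemma expresses the energy through the denoiser $M_t=\mathbb E[X_1\mid\mathcal F_t]$. It is a triangular version of a computation of Eldan, Mikulincer and Zhai [15].

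**Lemma 2.4.** *(a) A lag-$0$ sampler of finite energy has $M_t=M_0+\int_0^tK_s\,dB_s$ with $K_s$ lower triangular, and*
$$
2\mathcal E(u)\ge\mathbb E|M_0|^2+\int_0^1\frac{\mathbb E\|K_t-I\|_F^2}{1-t}\,dt. \tag{3}
$$
*(b) Conversely, let $M_t=M_0+\int_0^tK_s\,dB_s$, with $M_0$ deterministic, $K$ lower triangular, and row $h$ of $K$ progressively measurable for $(\mathcal F^h_t)_t$. If the right side of (3) is finite, then the solution of*
$$
dX_t=\frac{M_t-X_t}{1-t}\,dt+dB_t,\qquad X_0=0,
$$
*is a lag-$0$ sampler with $X_1=M_1$, and equality holds in (3).*

*Proof.* (a) Martingale representation in each filtration $\mathcal F^h$ gives $u_s=\mathbb E[u_s\mid U]+\int_0^sY_{s,t}\,dB_t$, with $Y_{s,t}$ lower triangular. By stochastic Fubini,
$$
M_0=\int_0^1\mathbb E[u_s\mid U]\,ds,\qquad K_t-I=\int_t^1Y_{s,t}\,ds.
$$
The Cauchy–Schwarz inequality and the Itô isometry give (3).

(b) Set $u_t=M_0+\int_0^t(1-s)^{-1}(K_s-I)\,dB_s$ and $X=B+\int_0^\cdot u_s\,ds$. This drift has lag $0$, and the Itô isometry gives equality in (3). Differentiation shows that $X_t+(1-t)u_t=M_t$, so $X$ solves the stated linear equation. Since $\mathbb E|u_t|^2$ is nondecreasing and integrable, $(1-t)u_t\to0$ in $L^2$. Hence $X_1=M_1$. ∎

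## 3 Algorithm design and adaptiveness property

We describe the target through its Knothe–Rosenblatt map, which turns independent Gaussian innovations into the time series.

**Assumption 3.1.** $\mu$ is the law of $T(Z)$, where $T$ is a triangular bijection of $\mathbb R^H$ and each $T^h$ is strictly increasing in $x^h$. Both $T$ and $S=T^{-1}$ are $\kappa$-Lipschitz, with $\kappa\ge1$.

A first attempt is to steer $X$ to $T(B_1)$. This already fails for a linear map $T\ne I$, because then $K_t=T$ and the integral in (3) diverges.

We instead generate the innovations as $\xi_1=\int_0^1A_t\,dB_t$, with an adaptively chosen matrix $A_t$, in the spirit of stochastic localization [16]. They are exactly Gaussian whenever $\int_0^1A_tA_t^\top dt=I$ almost surely. We will have $K_t=J_tA_t$, where $J_t$ is a local average of $\nabla T$, so $A_t$ should track $J_t^{-1}$.

However, an average of well-conditioned triangular matrices can be badly conditioned. Clipping its singular values would mix timestamps and destroy adaptiveness. We use the nonlinear inverse $S$ to build a substitute. For $z\in\mathbb R^H$, $C\succ0$ and $\eta\sim\mathcal N(0,C)$, define
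$$
\begin{gathered}
M=\mathbb E\,T(z+\eta),\qquad J=\mathbb E\,\nabla T(z+\eta),\qquad N=\mathbb E\,\nabla S(M+J\eta),\\
R=NJ-I,\qquad G=NN^\top+\kappa^{-2}RR^\top .
\end{gathered} \tag{4}
$$
For affine $T$ we have $G=J^{-1}J^{-\top}$.

**Lemma 3.2.** *The quantities in (4) are smooth in $(z,C)$. The matrices $J$ and $N$ are lower triangular, with norm at most $\kappa$ and diagonal entries in $[\kappa^{-1},\kappa]$. The vector $M^{[1:h]}$ and the leading $h\times h$ blocks of $J$ and $G$ depend only on $z^{[1:h]}$ and the leading $h\times h$ block of $C$. Finally,*
$$
(2\kappa^2)^{-1}I\preceq G\preceq5\kappa^2I. \tag{5}
$$

*Proof.* The properties claimed for $J$ and $N$ hold almost everywhere for $\nabla T$ and $\nabla S$, and averaging preserves them. In particular $J$ is invertible, so $M+J\eta$ is a nondegenerate Gaussian. Smoothness follows by differentiating Gaussian densities. The statement about leading blocks follows from triangularity.

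Since $\|R\|\le2\kappa^2$, we have $G\preceq5\kappa^2I$. Any vector $v$ satisfies $v=J^\top N^\top v-R^\top v$. Hence $|v|^2\le(\kappa|N^\top v|+|R^\top v|)^2\le2\kappa^2\,v^\top Gv$. ∎

---

**Algorithm 1: Adapted sampling in a single diffusion**

1. **Input:** the map $T$ and the constant $\kappa$. Set $c=1/(10\kappa^4)$, $X_0=\xi_0=0$ and $\Gamma_0=I$.
2. At time $t<1$, obtain $M_t,J_t,G_t$ from (4) with $z=\xi_t$ and $C=(1-t)\Gamma_t$. Set $A_t=\mathrm{chol}\big((1+c)\Gamma_t-cG_t\big)$.
3. Evolve all timestamps together:
$$
d\xi_t=A_t\,dB_t,\qquad d\Gamma_t=\frac{c\,(G_t-\Gamma_t)}{1-t}\,dt,\qquad dX_t=\frac{M_t-X_t}{1-t}\,dt+dB_t .
$$
4. **Return** $X_1$.

---

**Adaptiveness property.** The next proposition shows that the algorithm respects a causal mask and keeps the innovations Gaussian.

**Proposition 3.3 (Adaptiveness).** *Under Assumption 3.1, Algorithm 1 has a unique strong solution on $[0,1)$, with the following properties.*

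*(a) $\Gamma_t$ satisfies the bounds (5), $cG_t\preceq\Gamma_t$, and $\|A_t\|^2\le6\kappa^2$.*

*(b) Row $h$ of $J_tA_t$ is adapted to $B^{[1:h]}$. The drift of $X^h$ at time $t$ is a function of $(X_s^{[1:h]})_{s\le t}$.*

*(c) The limit $\xi_1$ exists, and its law given $\mathcal F_t$ is $\mathcal N(\xi_t,(1-t)\Gamma_t)$. Consequently $\xi_1\sim\gamma$, and*
$$
M_t=\mathbb E[T(\xi_1)\mid\mathcal F_t],\qquad J_t=\mathbb E[\nabla T(\xi_1)\mid\mathcal F_t],\qquad dM_t=J_tA_t\,dB_t .
$$

*Proof.* The coefficients are smooth as long as $\Gamma_t$ and $(1+c)\Gamma_t-cG_t$ are positive definite. Up to the exit time from this region,
$$
\Gamma_t=(1-t)^cI+c(1-t)^c\int_0^t(1-s)^{-c-1}G_s\,ds .
$$
This is a convex combination of matrices satisfying (5). It follows that $cG_t\preceq(2\kappa^2)^{-1}I\preceq\Gamma_t$ and $c\Gamma_t\preceq A_tA_t^\top\preceq6\kappa^2I$. So there is neither exit nor explosion before time $1$, and (a) holds.

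A leading block of a Cholesky factor is the Cholesky factor of the leading block. By Lemma 3.2, $\xi^{[1:h]}$ and the leading block of $\Gamma$ thus solve a closed system driven by $B^{[1:h]}$. Substituting $dB=dX-(M-X)\,dt/(1-t)$ turns it into a closed system driven by $X^{[1:h]}$. Both systems have locally Lipschitz coefficients, so the solution is adapted to each driver. This proves (b).

We have $d\big((1-t)\Gamma_t\big)=-A_tA_t^\top dt$. Therefore, for every $\theta\in\mathbb R^H$,
$$
\exp\big(i\theta\cdot\xi_t-\tfrac12(1-t)\,\theta^\top\Gamma_t\theta\big)
$$
is a bounded martingale. Its limit is $e^{i\theta\cdot\xi_1}$, where $\xi_1$ exists because $A$ is bounded. This identifies the conditional law, and (4) then identifies $M_t$ and $J_t$. Finally, $M_t$ is a martingale, $\Gamma$ has finite variation, and $\nabla_zM=J$. Itô's formula gives $dM_t=J_t\,d\xi_t$. ∎

## 4 Energy Bounds

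We first bound the energy of Algorithm 1. We then prove lower bounds that hold for all samplers.

### 4.1 Upper Bound

Let $\omega(x)=x-\log(1+x)$, so that $0\le\omega(x)\le x^2/(1+x)$ for $x>-1$. For invertible $J$ and $\Gamma\succ0$, define
$$
V(J,\Gamma)=\operatorname{tr}(J\Gamma J^\top)-H-\log\det(J\Gamma J^\top)\ \ge0 .
$$
If $J$ and $A$ are lower triangular with positive diagonals, then
$$
V(J,AA^\top)=\|JA-I\|_F^2+2\sum_h\omega\big((JA)_{hh}-1\big). \tag{6}
$$
The first lemma says that $G$ is a good substitute for $J^{-1}J^{-\top}$ wherever $T$ is nearly affine.

**Lemma 4.1.** *In the setting of (4), let $r=T(z+\eta)-M-J\eta$. Then $V(J,G)\le19\kappa^6\|C^{-1}\|\,\mathbb E|r|^2$.*

*Proof.* Put $e(\eta)=S(M+J\eta)-z-\eta$. Since $z+\eta=S(M+J\eta+r)$, we have $|e|\le\kappa|r|$. Also $\mathbb E\nabla e=R$. By Gaussian integration by parts, $R\eta$ is the $L^2$ projection of $e$ onto linear functions of $\eta$. Hence
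$$
\|R\|_F^2\le\|C^{-1}\|\,\mathbb E|R\eta|^2\le\kappa^2\|C^{-1}\|\,\mathbb E|r|^2. \tag{7}
$$

Next we pass from $NJ$ to $JN$. Take a singular value decomposition $Jv_i=s_iw_i$.

* If $s_i\ge1/(2\kappa)$, then $|(JN-I)w_i|=|JRv_i|/s_i\le2\kappa^2|Rv_i|$.
* If $s_i<1/(2\kappa)$, then $|Rv_i|\ge1-\kappa s_i\ge1/2$. So $|(JN-I)w_i|\le2\kappa^2\le4\kappa^2|Rv_i|$.

Summing squares gives $\|JN-I\|_F^2\le16\kappa^4\|R\|_F^2$.

The diagonal entries of $JN$ are $1+R_{hh}\ge\kappa^{-2}$. Using $\det G\ge\det(NN^\top)$ and then (6), we obtain
$$
V(J,G)\le V(J,NN^\top)+\kappa^{-2}\|JR\|_F^2\le(16\kappa^4+2\kappa^2+1)\|R\|_F^2 .
$$
Combine this with (7). ∎

The second lemma compares the running cost of the algorithm with the rate at which $V$ decreases.

**Lemma 4.2.** *Let $\Gamma,G\succ0$, $0<c\le1$ and $cG\preceq\Gamma$. Then $\varphi(s)=V(J,\Gamma+s(G-\Gamma))$ satisfies*
$$
\varphi(-c)\le\varphi(1)-(1+c)\varphi'(0).
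$$

*Proof.* Let $1+\lambda_i\in(0,1/c]$ be the eigenvalues of $\Gamma^{-1/2}G\Gamma^{-1/2}$. Then $\varphi(s)=\varphi(0)+s\varphi'(0)+\sum_i\omega(s\lambda_i)$. It suffices to show that $\omega(-c\lambda)\le\omega(\lambda)$ for each $\lambda=\lambda_i$.

If $\lambda\le0$, then $\omega(-c\lambda)\le\lambda^2/2\le\omega(\lambda)$. If $\lambda>0$, put $y=1+\lambda$, so that $c\le1/y$. Since $\omega$ decreases on $(-1,0]$ and $2\log y\le y-1/y$,
$$
\omega(-c\lambda)\le\omega(-\lambda/y)=\log y-1+1/y\le y-1-\log y=\omega(\lambda).\qquad∎
$$

We can now prove the main result.

**Theorem 4.3 (Horizon-free energy bound).** *Under Assumption 3.1, Algorithm 1 is a lag-$0$ sampler with $X_1\sim\mu$. Its energy is at most*
$$
\tfrac12|\mathbb E\,T(Z)|^2+150\,\kappa^{10}\,\mathrm{Dir}(T),\qquad\text{where }\ \mathrm{Dir}(T)=\mathbb E\|\nabla T(Z)-I\|_F^2 .
$$

The theorem needs no Markov property, no log-concavity and no continuity of $\nabla T$. The measure $dt/(1-t)$ in (3) gives equal weight to infinitely many noise scales. The proof bounds their total cost by the quadratic variation of the single martingale $J_t$. We have not optimized the power of $\kappa$.

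*Proof.* Let $K_t=J_tA_t$. By Proposition 3.3 and Lemma 2.4(b), it suffices to show that
$$
\int_0^1\frac{\mathbb E\|K_t-I\|_F^2}{1-t}\,dt\le300\,\kappa^{10}\,\mathrm{Dir}(T). \tag{8}
$$
Put $q(t)=\mathbb E\|J_t-J_0\|_F^2$. Since $J$ is a martingale, $q$ is nondecreasing, and Jensen's inequality gives
$$
\|J_0-I\|_F^2+q(t)\le\mathrm{Dir}(T). \tag{9}
$$
Let $\varphi_t$ be the function of Lemma 4.2 for $(J_t,\Gamma_t,G_t)$. By (6) and that lemma,
$$
\|K_t-I\|_F^2\le V(J_t,A_tA_t^\top)=\varphi_t(-c)\le\underbrace{V(J_t,G_t)}_{\rm(I)}\ \underbrace{-\,(1+c)\varphi_t'(0)}_{\rm(II)} .
$$

**Bounding term (I).** This step is a martingale form of Dorronsoro's estimate for affine approximation [17]. By Proposition 3.3(c), the residual in Lemma 4.1 has the conditional law, given $\mathcal F_t$, of
$$
r_t=T(\xi_1)-M_t-J_t(\xi_1-\xi_t)=\int_t^1(J_s-J_t)A_s\,dB_s .
$$
The Itô isometry gives
$$
\mathbb E|r_t|^2\le6\kappa^2\int_t^1\big(q(s)-q(t)\big)ds=6\kappa^2\int_t^1(1-s)\,dq(s).
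$$
Apply Lemma 4.1 with $\|C^{-1}\|\le2\kappa^2/(1-t)$, and exchange the integrals:
$$
\int_0^1\frac{\mathbb E\,{\rm(I)}}{1-t}\,dt\le228\,\kappa^{10}\int_0^1(1-s)\int_0^s\frac{dt}{(1-t)^2}\,dq(s)=228\,\kappa^{10}\int_0^1s\,dq(s).
$$
By (9), this is at most $228\,\kappa^{10}\,\mathrm{Dir}(T)$.

**Bounding term (II).** Apply Itô's formula to
$$
V(J_t,\Gamma_t)=\operatorname{tr}(J_t\Gamma_tJ_t^\top)-H-\log\det\Gamma_t-2\sum_h\log(J_t)_{hh}.
$$
The motion of $\Gamma$ contributes $c\varphi_t'(0)\,dt/(1-t)$. The stochastic integral has a bounded integrand, so it has mean zero. The second-order terms are at most $(5\kappa^2+\kappa^2)\sum_{h,j}d\langle J_{hj}\rangle_t$. Thus, for $\tau<1$,
$$
0\le\mathbb EV(J_\tau,\Gamma_\tau)\le V(J_0,I)+c\int_0^\tau\frac{\mathbb E\varphi_t'(0)}{1-t}\,dt+6\kappa^2q(\tau).
$$
By (6), $V(J_0,I)\le3\kappa\|J_0-I\|_F^2$. Using (9) and $(1+c)/c\le11\kappa^4$, we get
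$$
\int_0^\tau\frac{\mathbb E\,{\rm(II)}}{1-t}\,dt\le66\,\kappa^6\,\mathrm{Dir}(T).
$$
Adding the two bounds and letting $\tau\to1$ proves (8). ∎

**Corollary 4.4 (Nonlinear autoregressions).** *Let $\mu$ be the law of the series $Y^h=m_h(Y^{[1:h)})+n_h(Z^h)$, with $m_h$ and $n_h$ Lipschitz. Suppose $|\partial_jm_h|\le a_{h-j}$ with $\sum_{k\ge1}a_k\le\rho<1$. Suppose also that $L^{-1}\le n_h'\le L$ and $|m_h(0)|+|n_h(0)|\le L$. Then $\mathcal E_0(\mu)\le C(L,\rho)\,H$.*

*Proof.* The Schur test shows that $m=(m_h)_h$ is $\rho$-Lipschitz. So $T=(\mathrm{id}-m)^{-1}\circ n$ satisfies Assumption 3.1 with $\kappa=L/(1-\rho)$. Moreover, $|\mathbb ET(Z)|\le2\kappa\sqrt H$ and $\mathrm{Dir}(T)\le4\kappa^2H$. ∎

### 4.2 Lower Bound

Relative entropy does not control how rapidly a conditional law varies with the history. The next result shows that the derivatives in $\mathrm{Dir}(T)$ are nevertheless a real cost. Let $\mathrm{He}_\beta$ denote the orthonormal Hermite polynomials.

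**Theorem 4.5 (Lower bound near the Gaussian).** *Let $v$ be a triangular Lipschitz map, with $v^h=\sum_{\beta\in\mathbb N^h}v^h_\beta\,\mathrm{He}_\beta$. Let $\mu_\epsilon$ be the law of $Z+\epsilon v(Z)$. For every $\ell\in[0,1]$,*
$$
\liminf_{\epsilon\to0}\frac{2\mathcal E_\ell(\mu_\epsilon)}{\epsilon^2}\ge\sum_{h,\beta}\frac{(v_\beta^h)^2}{w_{h,\beta}},\qquad w_{h,\beta}=\int_0^1\prod_{j\le h}\min\{1,\,t+(h-j)\ell\}^{\beta_j}\,dt .
$$
*For $\ell=0$, the lower bound equals $\mathbb E|v(Z)|^2+\mathbb E\|\nabla v(Z)\|_F^2$.*

Since $\kappa\to1$ as $\epsilon\to0$, Theorems 4.3 and 4.5 match within a factor of $300$, for every $v$ and every $H$.

*Proof.* Suppose the lower limit $a$ is finite, and choose samplers with $2\mathcal E(u)/\epsilon^2\to a$ along a sequence. For $\phi\in C_c^\infty$, expand $\mathbb E\phi(X_1)-\mathbb E\phi(B_1)$ in two ways:
$$
\epsilon\int\nabla\phi\cdot v\,d\gamma+O(\epsilon^2)=\sum_h\int_0^1\mathbb E\big[u_t^h\,\partial_h\phi(B_1)\big]dt+O(\epsilon^2).
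$$
Conditioning on $\mathcal F_t^h$ and applying Cauchy–Schwarz gives
$$
\Big(\int\nabla\phi\cdot v\,d\gamma\Big)^2\le a\sum_h\int_0^1\mathbb E\big|\mathbb E[\partial_h\phi(B_1)\mid\mathcal F_t^h]\big|^2dt. \tag{10}
$$
Both sides are continuous in the Gaussian Sobolev norm of $\phi$, so (10) extends to polynomials. Over any finite set of pairs $(h,\beta)$, take
$$
\phi=\sum_{h,\beta}\frac{v_\beta^h}{w_{h,\beta}\sqrt{\beta_h+1}}\,\mathrm{He}_{\beta+e_h}.
$$
Averaging $\partial_h\phi$ over the coordinates after $h$ leaves $\sum_\beta(v^h_\beta/w_{h,\beta})\mathrm{He}_\beta$. The variables $\mathbb E[\mathrm{He}_\beta(B_1)\mid\mathcal F_t^h]$ are orthogonal, and their squared norms integrate to $w_{h,\beta}$. Hence (10) reads $\Theta^2\le a\Theta$, where $\Theta$ is the corresponding partial sum of $(v_\beta^h)^2/w_{h,\beta}$. This proves the bound. For $\ell=0$ we have $1/w_{h,\beta}=1+\sum_j\beta_j$, which gives the last claim. ∎

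### 4.3 Positive Lag

**Theorem 4.6 (Sharp cost of a lag).** *For $0<\ell\le1$, every $H$ and every $\mu$ satisfying Assumption 2.1,*
$$
\mathcal E_\ell(\mu)\le D(\mu)/\ell .
$$
*The factor $1/\ell$ cannot be improved, even for $H=2$ and smooth densities.*

For a long series, dividing the global running time by a factor therefore multiplies the worst-case energy by the same factor. The one-dimensional estimate behind the upper bound is a form of the entropic Talagrand inequality [18], which we prove here by a direct coupling.

*Proof.* Set $u^h=0$ until local time $1-\ell$. At that time $X_1^{[1:h)}$ is known. The process
$$
W_s=B^h_{(1-\ell)s}+B^h_{1-\ell+\ell s}-B^h_{1-\ell},\qquad 0\le s\le1,
$$
is a standard Brownian motion independent of $X_1^{[1:h)}$, and $W_1=B_1^h$. Let $a_s$ be the Föllmer drift, driven by $W$, for the conditional law of timestamp $h$ given $X_1^{[1:h)}$.

The choice $u^h_{1-\ell+\ell s}=a_s/\ell$ has lag $\ell$. It gives $X_1^h=W_1+\int_0^1a_s\,ds$, which has the required conditional law. Its energy is $\frac1{2\ell}\mathbb E\int_0^1a_s^2\,ds$. Sum over $h$, using (F1) and the chain rule.

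For sharpness, apply Theorem 4.5 to $v(x)=(0,\sin kx^1)$. Here $D(\mu_\epsilon)=\frac12\epsilon^2\,\mathbb E\sin^2(kZ^1)$ and $w_{2,(n,0)}\le\ell+1/(n+1)$. As $k\to\infty$, each Hermite coefficient of $\sin kx^1$ tends to zero, while the sum of their squares tends to $1/2$. The resulting lower bound on $\mathcal E_\ell/D$ therefore approaches $1/\ell$. ∎

### 4.4 Necessity of Regularity

**Theorem 4.7.** *(a) For $H=2$, there is a continuous $f$ with $\frac12\le f\le\frac32$ such that $\mu=f\gamma$ is a probability measure and $\mathcal E_0(\mu)=\infty$.*

*(b) Suppose $\mu$ has a Lebesgue density $p$ that is uniformly Hölder of some positive order, with $p(x)\le Ce^{-|x|^2/C}$ for some $C$. Then $\mathcal E_0(\mu)<\infty$.*

The vanilla sampler and AD-Seq both generate the law in (a) with energy at most $\log(3/2)$. Yet no sampler of finite energy for this law is both simultaneous and adapted. Part (b) covers the Hölder and conditional sub-Gaussian assumptions of [1]. Unlike Theorem 4.3, it uses the seed and gives no useful control in $H$. The proofs are in Appendix A.

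## 5 Gaussian Processes

### 5.1 The Optimal Sampler

For a matrix $P$, let $P_{[j]}$ be the trailing block with rows and columns labeled $j,\dots,H$. For $P\succ0$, use the matrix logarithm to define
$$
\mathcal L(P)=\sum_{j=1}^H\big(\log P_{[j]}\big)_{jj}.
$$

**Theorem 5.1 (Exact cost).** *For every $\Sigma\succ0$,*
$$
\mathcal E_0(\mathcal N(0,\Sigma))=\frac12\max_{P\succ0}\Big\{\mathcal L(P)-\operatorname{tr}\big((P-I)\Sigma\big)\Big\}. \tag{11}
$$
*The infimum is attained by a sampler whose drift $u_t^h$ is linear in $(X_s^{[1:h]})_{s\le t}$.*

Replacing $\mathcal L(P)$ by $\log\det P$ in (11) gives $D(\mathcal N(0,\Sigma))$. This replacement is the whole effect of the causal mask.

*Proof.* Fix $P\succ0$, and put $\Lambda=P-I$ and $s=1-t$. Consider any exact sampler of finite energy, and let $k_j$ be column $j$ of $K_t$. This column is supported on the labels $j,\dots,H$. Since $\operatorname{tr}(\Lambda\Sigma)=\mathbb E[X_1^\top\Lambda X_1]$, Lemma 2.4(a) gives
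$$
2\mathcal E(u)+\operatorname{tr}(\Lambda\Sigma)\ge\mathbb E[M_0^\top PM_0]+\sum_j\int_0^1\mathbb E\Big[\frac{|k_j-e_j|^2}{s}+k_j^\top\Lambda_{[j]}k_j\Big]ds .
$$
The bracket is strictly convex in $k_j$, because $I+s\Lambda_{[j]}\succ0$. Its minimizer is $k_j^\star(s)=(I+s\Lambda_{[j]})^{-1}e_j$. Writing $r_j(s)=e_j^\top k_j^\star(s)$, its minimum is
$$
\frac{1-r_j(s)}s=e_j^\top\Lambda_{[j]}(I+s\Lambda_{[j]})^{-1}e_j .
$$
By the spectral theorem,
$$
\sum_j\int_0^1\frac{1-r_j(s)}s\,ds=\mathcal L(P). \tag{12}
$$
This proves the lower bound in (11).

Next we show that the maximum exists. The objective tends to $-\infty$ as $\|P\|\to\infty$, since $\mathcal L(P)\le H\log\|P\|$. Suppose instead that $P$ tends to a singular matrix. Take a null vector of the limit, and let $j$ be its first nonzero position. Then $e_j$ has a nonzero component in the kernel of the limiting block, so $(\log P_{[j]})_{jj}\to-\infty$. The other terms stay bounded above. Hence there is an interior maximizer.

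Differentiating (12) at this maximizer gives
$$
\Sigma=\sum_j\int_0^1k_j^\star(s)\,k_j^\star(s)^\top ds,
$$
where the columns are padded with zeros. Let $K_t$ have columns $k_j^\star(1-t)$, and let $M_0=0$. Then $K_t-I=O(1-t)$ and $\int_0^1K_t\,dB_t\sim\mathcal N(0,\Sigma)$. Lemma 2.4(b) provides a sampler for which every inequality above is an equality. Its drift solves the triangular linear equation $du_t=(1-t)^{-1}(K_t-I)(dX_t-u_t\,dt)$. ∎

**The optimum cannot be built one timestamp at a time.** Take $H=2$, $\Sigma_{11}=1$ and $\Sigma_{12}\ne0$. The optimal sampler for the first timestamp alone has $u^1=0$, and hence $(K_t)_{11}\equiv1$. By strict convexity, every optimal sampler for the pair has
$$
(K_{1-s})_{11}=r_1(s)=1-s\Lambda_{11}+s^2(\Lambda_{11}^2+\Lambda_{12}^2)+O(s^3).
$$
If this were identically $1$, then $\Lambda_{12}=0$, so $K$ and $\Sigma$ would be diagonal. The first timestamp must therefore spend energy to make itself easier for the second to predict. In particular, the node-by-node solution stated in [9, Theorem 1] does not hold for a Brownian reference started at a point.

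### 5.2 A Sharp Spectral Bound

For $\lambda>-1$ and $\sigma>0$, define
$$
g(\lambda)=\int_0^1\frac{\log(1+s\lambda)}s\,ds=-\mathrm{Li}_2(-\lambda),\qquad\Psi(\sigma)=\max_{\lambda>-1}\{g(\lambda)-\lambda\sigma\}.
$$
The function $g$ is concave, and the maximizer solves $\log(1+\lambda)/\lambda=\sigma$. It follows that $\Psi(\sigma)$ is asymptotic to $\frac12\log^2(1/\sigma)$ as $\sigma\to0$, to $(\sigma-1)^2$ as $\sigma\to1$, and to $\sigma$ as $\sigma\to\infty$.

**Theorem 5.2 (Dilogarithm bound).** *If $\Sigma\succ0$ has eigenvalues $\sigma_1,\dots,\sigma_H$, then*
$$
\frac12\sum_i(\sigma_i-1-\log\sigma_i)\le\mathcal E_0(\mathcal N(0,\Sigma))\le\frac12\sum_i\Psi(\sigma_i).
$$
*The lower bound is attained by diagonal $\Sigma$. The upper bound is attained in the limit $H\to\infty$ by $\Sigma=I+\sum_{i\le k}(\sigma_i-1)v_iv_i^\top$, for any fixed $\sigma_1,\dots,\sigma_k>0$ and orthonormal vectors $v_i$ whose entries tend uniformly to zero.*

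Consequently, over all horizons and all spectra in $[\kappa^{-2},\kappa^2]$, the supremum of $\mathcal E_0/D$ is asymptotic to $\log\kappa$ as $\kappa\to\infty$.

*Proof.* The lower bound is $D(\mathcal N(0,\Sigma))$, and Proposition 2.3 gives its equality case. By Cramer's rule,
$$
r_j(s)=\frac{\det(I+s\Lambda_{[j+1]})}{\det(I+s\Lambda_{[j]})},
$$
where the empty determinant is $1$. Insert $1-r_j\le-\log r_j$ in (12). The sum telescopes:
$$
\mathcal L(P)\le\int_0^1\frac{\log\det(I+s\Lambda)}s\,ds=\operatorname{tr}g(\Lambda). \tag{13}
$$
In an eigenbasis of $\Sigma$, concavity gives $\operatorname{tr}g(\Lambda)\le\sum_ig(\Lambda_{ii})$. The upper bound now follows from (11).

For sharpness, take $\Lambda=\sum_{i\le k}\lambda_iv_iv_i^\top$, where $\lambda_i$ attains $\Psi(\sigma_i)$. Then $\operatorname{tr}g(\Lambda)-\operatorname{tr}(\Lambda\Sigma)=\sum_i\Psi(\sigma_i)$. Put $q_j=\sum_{i\le k}(v_i^j)^2$. Uniformly in $H$, $j$ and $s$,
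$$
1-r_j(s)=s\Lambda_{jj}-s^2(\Lambda_{[j]}e_j)^\top(I+s\Lambda_{[j]})^{-1}\Lambda_{[j]}e_j=O(sq_j).
$$
The gap in (13) is therefore $O(\sum_jq_j^2)=O(k\max_jq_j)$, which tends to zero. ∎

### 5.3 Example: Moving-Average Models

**Proposition 5.3.** *Fix $\theta\ne0$. Let $\mu$ be the law of the series $Y^1=Z^1$, $Y^h=Z^h-\theta Z^{h-1}$. Then $D(\mu)=\theta^2(H-1)/2$, while*
$$
\mathcal E_0(\mu)=\begin{cases}\Theta(H),&|\theta|<1,\\[2pt]\tfrac12(1-\theta^{-2})\log|\theta|\cdot H^2+O(H\log H),&|\theta|>1.\end{cases}
$$

In both cases $T$ is $(1+|\theta|)$-Lipschitz and $\mathrm{Dir}(T)=O(H)$. The Lipschitz bound on $T^{-1}$ therefore cannot be dropped from Theorem 4.3.

*Proof.* The covariance $\Sigma$ has determinant $1$ and trace $H+\theta^2(H-1)$, which gives $D(\mu)$. For $|\theta|<1$, apply Theorem 4.3 with $\kappa=1/(1-|\theta|)$.

Now let $|\theta|>1$ and $w_j=\theta^{H-j}$, so that $w^\top Y=Z^H$. Put $P_0=I+ww^\top$ and $s_j=\sum_{k\ge j}w_k^2$. Then $\operatorname{tr}((P_0-I)\Sigma)=1$, and
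$$
\mathcal L(P_0)=\sum_j\frac{w_j^2}{s_j}\log(1+s_j)=(1-\theta^{-2})\log|\theta|\cdot H^2+O(H).
$$
With (11), this proves the lower bound.

For the upper bound, the pointwise inequality $|Y|\ge(|\theta|-1)|Z|-|\theta||Z^H|$ shows that $\Sigma^{-1}\preceq C_\theta P_0$. Any $P\succ0$ with $a=\operatorname{tr}(P\Sigma)$ thus satisfies $P\preceq a\Sigma^{-1}\preceq aC_\theta P_0$. Since the logarithm is operator monotone, the objective in (11) is at most
$$
\mathcal L(P_0)+H\log(aC_\theta)-a+\operatorname{tr}\Sigma\le\mathcal L(P_0)+O(H\log H).\qquad∎
$$

## A Omitted Proofs in Section 4

Let $\tau(x)=\operatorname{dist}(x,2\mathbb Z)\in[0,1]$. If $Y$ is Gaussian with variance at least $1$, then $\tau(Y)$ has density at most $2$. This follows by summing the unimodal density of $Y$ over two lattices of spacing $2$. Define
$$
\phi_\lambda(x,y)=\sin\big(\lambda\,y\,\tau(\lambda^2x)\big).
$$
The next lemma shows that no simultaneous adapted sampler can correlate with $\phi_\lambda$ for large $\lambda$. The reason is that $y$ is essentially fixed before the relevant digits of $x$ are generated.

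**Lemma A.1.** *There is an absolute constant $C$ such that every lag-$0$ sampler with $H=2$ satisfies*
$$
|\mathbb E\phi_\lambda(X_1)|\le\frac{C\,(1+\mathcal E(u))}{\log\lambda}\qquad\text{for all }\lambda\ge2.
$$

*Proof.* Let $s=1-\lambda^{-4}$, $Y_1=\tau(\lambda^2X_1^1)$ and $Y_2=X_s^2$. Since $\mathbb E|X_1^2-X_s^2|\le\lambda^{-2}(1+\sqrt{2\mathcal E(u)})$, we have
$$
|\mathbb E\phi_\lambda(X_1)-\mathbb E\sin(\lambda Y_1Y_2)|\le\lambda^{-1}\big(1+\sqrt{2\mathcal E(u)}\big).
$$

Condition on $\mathcal F_s^1$. Then $Y_1$ is a function of the increments of $B^1$ after time $s$, and $Y_2$ is a function of $B^2$. They are therefore conditionally independent.

Let $\nu_1$ be the image of $\mathcal N(\lambda^2X_s^1,1)$ under $\tau$, and let $\nu_2=\mathcal N(0,s)$. Both have densities at most $2$. Let $d_i$ be the relative entropy of the conditional law of $Y_i$ with respect to $\nu_i$. Apply (F2) conditionally, to $X^1$ on $[s,1]$ and to $X^2$ on $[0,s]$. With data processing, this gives $\mathbb E(d_1+d_2)\le\mathcal E(u)$.

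Remove from each conditional law the set where its density with respect to $\nu_i$ exceeds $\lambda^{1/4}$. Since $x\log x\ge-1$, the removed mass is at most $4(d_i+1)/\log\lambda$. The remaining Lebesgue densities $p_i$ satisfy $\|p_i\|_{L^2}^2\le2\lambda^{1/4}$. By Plancherel's theorem,
$$
\Big|\iint e^{i\lambda y_1y_2}\,p_1(y_1)\,p_2(y_2)\,dy_1dy_2\Big|\le\sqrt{2\pi/\lambda}\;\|p_1\|_{L^2}\|p_2\|_{L^2}\le2\sqrt{2\pi}\,\lambda^{-1/4}.
$$
Add the removed masses and take expectations. ∎

*Proof of Theorem 4.7(a).* Each $\phi_\lambda$ is odd in $y$, so $\int\phi_\lambda\,d\gamma=0$. For $\lambda\ge1$, the set $\{\tau(\lambda^2x)<\delta\}$ has Gaussian measure at most $2\delta$. Off this set, the frequency in $y$ is at least $\lambda\delta$. The Riemann–Lebesgue lemma, applied to product test functions, shows that $\phi_\lambda\to0$ weakly in $L^2(\gamma)$. It also gives $\int\phi_\lambda^2\,d\gamma\to1/2$.

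We can therefore choose $\lambda_n$ inductively so that
$$
\log\lambda_n\ge4^n,\qquad\int\phi_{\lambda_n}^2d\gamma\ge\tfrac13,\qquad\Big|\int\phi_{\lambda_m}\phi_{\lambda_n}d\gamma\Big|\le4^{-n}\quad\text{for }m<n.
$$
Set $f=1+\sum_{n\ge1}2^{-n-1}\phi_{\lambda_n}$. This is a continuous probability density with respect to $\gamma$, with values in $[\frac12,\frac32]$. It satisfies
$$
\int\phi_{\lambda_n}f\,d\gamma\ge2^{-n}/6-4^{-n}.
$$
A sampler of finite energy would make this integral $O(4^{-n})$, by Lemma A.1. This is a contradiction. ∎

*Proof of Theorem 4.7(b).* We use a dyadic decomposition, as in [19]. Let $p_{-1}=0$, and let $p_n$ equal the infimum of $p$ on each dyadic cube of side $2^{-n}$. The identity $p=\sum_{n\ge0}(p_n-p_{n-1})$ writes $\mu$ as a countable mixture of uniform laws on cubes.

If $\alpha\in(0,1]$ is a Hölder exponent of $p$, the levels beyond $n$ have total weight
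$$
\int(p-p_n)\le\int\min\{p,\,C'2^{-n\alpha}\}\le\sqrt{C'}\,2^{-n\alpha/2}\int\sqrt p .
$$
So the level has a finite mean $\bar n$.

Let the seed $U$ select the cube. The uniform law on a cube is a product measure, so its Föllmer process has lag $0$. Averaging (F1) over the cubes gives the energy
$$
\bar nH\log2+\frac H2\log(2\pi)+\frac12\int|x|^2\,d\mu<\infty.\qquad∎
$$
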